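# The Strong Converse Exponent of Composite Correlated Hypotheses Is Not Determined by Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Hayashi showed that the regularized Hoeffding anti-divergence $H_r^*$ is a lower bound on the strong converse exponent $E_r$ for two sequences of sets of quantum states. They proved equality for an i.i.d. null hypothesis under further assumptions, and left its extension open. We show that for a composite null hypothesis the gap can approach the largest possible value. Our main examples are classical, with an i.i.d. alternative and additive Rényi divergences. They are also *regular*: they satisfy the Brandão–Plenio axioms and have multiplicative upper and lower support functions. Regular hypotheses obey $0\le H_r^*\le E_r\le r-D$ above the Stein exponent $D$. In dimension four, we make $H_r^*$ arbitrarily close to $0$ and $E_r$ arbitrarily close to $r-D$ on an interval of any prescribed length. For every $k$, a second regular null hypothesis has the same sets up to blocklength $k$ and the same Rényi divergences at all blocklengths, but exponent close to $0$. Hence no algorithm can approximate $E_r$ from a program listing the sets. In larger dimensions, and up to a common rescaling, we approximate every pair of curves $(H_r^*,E_r)$ on a bounded interval that the elementary constraints allow. Finally, for convex, compact, stable quantum hypotheses with finite max-relative entropy, we prove $E_r=H_r^*$ when the null is closed under conditioning and the alternative satisfies the polar assumption.

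## I. Introduction

How well two sources can be told apart is a basic question of information theory. In asymmetric hypothesis testing one trades the Type-I error, which rejects a true null hypothesis, against the Type-II error, which accepts a false one. For $\rho^{\otimes n}$ against $\sigma^{\otimes n}$, the quantum Stein's lemma [1], [2] identifies the best Type-II rate as the relative entropy $D(\rho\|\sigma)$. At any larger rate $r$, the probability of accepting a true null hypothesis decays exponentially. Mosonyi and Ogawa [3] showed that its exponent is the Hoeffding anti-divergence, a transform of the sandwiched Rényi divergences $D_\alpha$.

Composite correlated hypotheses are sequences $\mathscr A=\{\mathscr A_n\}$ and $\mathscr B=\{\mathscr B_n\}$ of sets of states on $\mathcal H^{\otimes n}$. The optimal Type-I error is

$$\alpha_{n,r}:=\min_{0\le T\le I}\Big\{\sup_{\rho\in\mathscr A_n}\operatorname{Tr}\rho(I-T):\ \sup_{\sigma\in\mathscr B_n}\operatorname{Tr}\sigma T\le2^{-nr}\Big\}.$$

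The strong converse exponent and the regularized anti-divergence are

$$E_r(\mathscr A\|\mathscr B):=\lim_{n\to\infty}-\frac1n\log(1-\alpha_{n,r}),\qquad H_r^*:=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(r-D_\alpha^\infty(\mathscr A\|\mathscr B)\big).$$

Regularized divergences describe the other two regimes of this problem. Fang, Fawzi and Fawzi [4] proved a Stein's lemma with exponent $D:=D^\infty(\mathscr A\|\mathscr B)$, under assumptions that include a condition on polar sets. Fang and Hayashi [5] determined the error exponent for $r<D$, for convex compact sets that are stable under tensor product. For $r>D$ they proved the lower bound $H_r^*$. Their matching upper bound requires $\mathscr A_n=\{\rho^{\otimes n}\}$, a convex permutation invariant alternative with a universal state, differentiability in $\alpha$, and $r<\sup_\alpha D_\alpha^\infty$. They list going beyond these restrictions as an open problem.

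Other results with a simple null hypothesis appear in [6]–[8]. Earlier results for composite null hypotheses point toward equality. The anti-divergence gives the exponent for finitely many i.i.d. null hypotheses against an i.i.d. alternative [9]. The closest work is that of Mosonyi, Szilágyi and Weiner [10], who proved equality for classical convex hypotheses in the i.i.d., arbitrarily varying and adversarial settings; see also [11]. They also found a gap to the worst pairwise exponent for two i.i.d. alternatives, but those sets are not stable under tensor product.

In this work we show that equality fails under all the standard assumptions taken together. We call a sequence *regular* if it satisfies the Brandão–Plenio axioms [12], the polar assumption of [4], and the analogue of that assumption for minima. Regular sequences satisfy

$$0\le H_r^*\le E_r\le r-D\qquad(r\ge D).\tag{1}$$

The last bound comes from simply scaling down a Stein test.

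*a) The maximal gap.* For any $\varepsilon,R>0$, Theorem 6 gives a regular classical null hypothesis in dimension four and an i.i.d. alternative such that

$$H_r^*\le\varepsilon\quad\text{and}\quad E_r\ge r-D-\varepsilon\qquad(D\le r\le D+R).$$

Their Rényi divergences are additive and real analytic in $\alpha$.

*b) Finitely many blocklengths do not suffice.* For every $k$, a second regular null hypothesis has the same sets for $n\le k$ and the same Rényi divergences for all $n$, yet $E_r\le\varepsilon$. So no formula in terms of Rényi divergences can give $E_r$ for all regular sequences. No algorithm can approximate it from a program listing the sets either (Corollary 8). Under the weaker assumptions of the Hoeffding bound in [5], the limit $E_r$ need not exist.

*c) All pairs of curves.* For regular sequences, $H_r^*$ and $E_r$ are ordered convex functions that vanish at $D$ and have slopes in $[0,1]$. Theorem 9 approximates every such pair on a bounded interval, up to a common rescaling of rates and exponents.

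*d) The cause of the gap.* Our examples come from an adversary who sees some side information in advance. We compute its exponent exactly (Theorem 5). It is a min–max, and $H_r^*$ is the corresponding max–min.

*e) When equality holds.* Consider convex, compact, stable quantum hypotheses with finite max-relative entropy. Theorem 10 proves $E_r=H_r^*$ at all rates if the null is closed under conditioning and the alternative satisfies the polar assumption. This covers adversarial quantum channel discrimination [13].

Section II fixes the notation and proves (1). Section III introduces hypotheses with look-ahead and computes their exponent. Section IV gives the separations, and Section V treats hypotheses closed under conditioning. Section VI lists open questions. The Appendix contains a probabilistic lemma used in Sections IV and V.

## II. Preliminaries

### A. Notation

Hilbert spaces are finite dimensional and logarithms are to base two. A test is an operator $0\le T\le I$. Distributions are identified with diagonal states, and $\langle P,X\rangle:=\sum_xP(x)X(x)$. For a compact set $\mathscr C$ of states, put

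$$h_{\mathscr C}(X):=\max_{\rho\in\mathscr C}\operatorname{Tr}\rho X,\qquad \ell_{\mathscr C}(X):=\min_{\rho\in\mathscr C}\operatorname{Tr}\rho X.$$

We allow any real $r$, and write $\underline E_r$ and $\overline E_r$ for the lower and upper limits in the definition of $E_r$.

The Shannon entropy is denoted by $H(\cdot)$. There are polynomially many types $U$ of length $n$. The type class $\mathcal T_U$ satisfies $|\mathcal T_U|\le2^{nH(U)}$ and $\pi^{\otimes n}(\mathcal T_U)\ge2^{-nD(U\|\pi)-O(\log n)}$.

### B. Quantum divergences

Throughout, $u\in[0,1]$ and $\alpha\in[1,\infty]$ are related by $u=1-1/\alpha$. For $\alpha>1$ and $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, the sandwiched Rényi divergence is given by

$$\psi(u|\rho\|\sigma):=uD_\alpha(\rho\|\sigma)=\log\|\sigma^{-u/2}\rho\,\sigma^{-u/2}\|_\alpha .$$

It is infinite if the support condition fails. The case $u=1$ is the max-relative entropy $D_{\max}$.

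For distributions, $D_\alpha$ denotes the classical Rényi divergence of any order $\alpha>0$. If $Q>0$, then $\psi(u|P\|Q)=\log\|PQ^{-u}\|_\alpha$ is jointly continuous in $P$ and $u\in[0,1]$.

The divergence between two sets is the infimum over pairs. For sequences stable under tensor product, Fekete's lemma gives

$$D_\alpha^\infty(\mathscr A\|\mathscr B):=\lim_n\tfrac1nD_\alpha(\mathscr A_n\|\mathscr B_n)=\inf_n\tfrac1nD_\alpha(\mathscr A_n\|\mathscr B_n).\tag{2}$$

Data processing gives $\operatorname{Tr}\rho T\le(\operatorname{Tr}\sigma T)^u2^{\psi(u|\rho\|\sigma)}$ for every test, whenever $\psi$ is finite [3]. This yields the lower bound of [5],

$$\underline E_r\ge H_r^*.\tag{3}$$

If $D_{\max}(\mathscr A_1\|\mathscr B_1)<\infty$, letting $\alpha\downarrow1$ shows that $H_r^*\ge0$.

### C. Assumptions and general bounds

**Assumption 1** (Conditions on a sequence of sets). We consider the following conditions on $\{\mathscr C_n\}$, for all $m,n$ and all $X,Y\ge0$.

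- (A1) $\mathscr C_n$ is nonempty, convex and compact.
- (A2) Stability: $\mathscr C_m\otimes\mathscr C_n\subseteq\mathscr C_{m+n}$.
- (A3) $\mathscr C_n$ is invariant under permutations of the systems.
- (A4) The sequence is closed under partial traces, and $\mathscr C_1$ contains a full-rank state.
- (A5) Polar assumption: $h_{\mathscr C_{m+n}}(X\otimes Y)\le h_{\mathscr C_m}(X)\,h_{\mathscr C_n}(Y)$.
- (A6) $\ell_{\mathscr C_{m+n}}(X\otimes Y)\ge\ell_{\mathscr C_m}(X)\,\ell_{\mathscr C_n}(Y)$.
- (A7) Closure under conditioning: for $\rho\in\mathscr C_{m+n}$, the marginal on the first $m$ systems lies in $\mathscr C_m$, and $\operatorname{Tr}_{1\cdots m}[(X\otimes I)\rho]$ is a nonnegative multiple of a state in $\mathscr C_n$.

A sequence is *regular* if it satisfies (A1)–(A6).

Conditions (A1)–(A4) are the Brandão–Plenio axioms. Under (A2), the inequalities (A5) and (A6) are equalities. Condition (A7) implies both of them.

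We use the following Stein's lemma from [4]. Suppose that both sequences satisfy (A1)–(A3) and (A5), and that $D_{\max}(\mathscr A_n\|\mathscr B_n)=O(n)$. Then the optimal Type-II error at any fixed Type-I error in $(0,1)$ is $2^{-nD+o(n)}$.

**Lemma 2** (Elementary constraints). *Let $\mathscr A$ and $\mathscr B$ be regular. Then $E_r$ exists and $E_r\ge H_r^*$. Both are convex in $r$, have slopes in $[0,1]$, and vanish at $r=D$. In particular, (1) holds.*

*Proof.* Let $e_n(\zeta):=-\log(1-\alpha_{n,\zeta/n})$. Scaling a test gives $e_n(\zeta)\le e_n(\zeta+w)\le e_n(\zeta)+w$ for $w\ge0$. Taking tensor products of tests, with (A6) for $\mathscr A$ and (A5) for $\mathscr B$, gives

$$e_{m+n}(\zeta+\zeta')\le e_m(\zeta)+e_n(\zeta').$$

Hence $E_r$ exists by Fekete's lemma, and it is nondecreasing, 1-Lipschitz and midpoint convex. Stein's lemma gives $E_r=0$ for $r<D$, so $E_D=0$. Finally, $H_r^*$ is a supremum of affine functions with slopes in $[0,1]$, and $0\le H_r^*\le E_r$ by (3). ∎

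## III. Strong converse exponent for hypotheses with look-ahead

In the following construction, nature draws i.i.d. labels. For each position, an adversary then selects a distribution compatible with the label there. We vary how many labels the adversary sees in advance. This parallels the distinction between causal and noncausal side information in channel coding [14].

**Definition 3** (Hypotheses with look-ahead). A *model* consists of:

- a finite alphabet $\mathcal X$, partitioned into classes $\mathcal X_s$ indexed by labels $s$;
- positive distributions $\pi$ on the labels and $Q$ on $\mathcal X$;
- for each $s$, a polytope $\mathcal P_s$ of distributions on $\mathcal X_s$, one of which is positive on $\mathcal X_s$.

A *strategy* assigns distributions $P_i^{s^n}\in\mathcal P_{s_i}$, $1\le i\le n$, to each label string $s^n$. Its output is

$$\sum_{s^n}\pi^{\otimes n}(s^n)\,P_1^{s^n}\otimes\cdots\otimes P_n^{s^n}.$$

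A *schedule* is an ordered partition $(I_1,\dots,I_l)$ of $\{1,\dots,n\}$. A strategy *obeys* the schedule if, for $i\in I_t$, the choice $P_i^{s^n}$ depends only on the labels in $I_1\cup\dots\cup I_t$.

For $1\in\Gamma\subseteq\mathbb N$, let $\mathscr A_n^\Gamma$ be the convex hull of the outputs of strategies that obey some schedule with all block sizes in $\Gamma$. Write $\mathscr A^{(k)}$ for $\Gamma=\{1,\dots,k\}$ and $\mathscr A^{(\infty)}$ for $\Gamma=\mathbb N$. The alternative is $\mathscr B_n:=\{Q^{\otimes n}\}$.

Every strategy obeys the schedule with one block, so

$$\mathscr A_n^\Gamma=\mathscr A_n^{(\infty)}\qquad\text{for }n\in\Gamma.\tag{4}$$

In particular, all these sequences share the first set $\mathscr A_1=\sum_s\pi(s)\mathcal P_s$.

**Lemma 4** (Regularity and additivity). *Each $\mathscr A^\Gamma$ satisfies (A1)–(A3). The sequences $\mathscr B$ and $\mathscr A^{(k)}$, $1\le k\le\infty$, are regular. For all $\Gamma$, $n$ and $\alpha\in(0,\infty)$,*

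$$D_\alpha(\mathscr A_n^\Gamma\|\mathscr B_n)=nD_\alpha(\mathscr A_1\|Q).\tag{5}$$

*Proof.* For a fixed schedule, the output is affine in each of the adversary's finitely many choices separately. So $\mathscr A_n^\Gamma$ is the convex hull of the finitely many outputs that use only vertices of the $\mathcal P_s$. This proves (A1). Concatenating and permuting schedules proves (A2) and (A3). The regularity of $\mathscr B$ is immediate.

For (A5), fix a schedule on $m+n$ positions with blocks of size at most $k$. Only the diagonals of $X$ and $Y$ matter. By backward induction, the largest expectation of $X\otimes Y$ under this schedule is

$$\mathbb E_{s_{I_1}}\max_{P_{I_1}}\cdots\mathbb E_{s_{I_l}}\max_{P_{I_l}}\ \Big\langle\bigotimes_{i\le m}P_i,X\Big\rangle\Big\langle\bigotimes_{i>m}P_i,Y\Big\rangle.$$

The payoff is a product of two nonnegative functions, one of the variables with $i\le m$ and one of those with $i>m$. Each maximum is over a product set, and each expectation is over independent labels. So every step preserves this product form.

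The value is therefore the product of the values for the two induced schedules. Their blocks again have size at most $k$, which proves (A5). Replacing maxima by minima proves (A6).

Taking $Y=I$ shows that a marginal $\rho'$ satisfies $\operatorname{Tr}\rho'X\le h_{\mathscr A_m^{(k)}}(X)$ for all $X\ge0$. Adding multiples of $I$ extends this to all Hermitian $X$, so $\rho'\in\mathscr A_m^{(k)}$. Since $\mathscr A_1$ contains a positive distribution, (A4) holds.

In (5), the inequality "$\le$" follows from stability. For the reverse, let $\alpha\ne1$ and $\rho\in\mathscr A_n^{(\infty)}$. Let $P^\star$ minimize $D_\alpha(\cdot\|Q)$ on $\mathscr A_1$, and put

$$X:=(P^\star/Q)^{\alpha-1},\qquad q:=\sum_x P^\star(x)^\alpha Q(x)^{1-\alpha}.$$

If $\alpha>1$, first-order optimality gives $\langle P,X\rangle\ge q$ on $\mathscr A_1$. Then (A6) and Hölder's inequality give

$$q^n\le\langle\rho,X^{\otimes n}\rangle\le\Big(\sum\rho^\alpha(Q^{\otimes n})^{1-\alpha}\Big)^{1/\alpha}q^{n(\alpha-1)/\alpha},\tag{6}$$

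which is the required bound.

If $\alpha<1$, then $P^\star>0$, because $t^\alpha$ has infinite slope at $0$. Optimality now gives $\langle P,X\rangle\le q$ on $\mathscr A_1$. Hölder's inequality and (A5) give

$$\sum\rho^\alpha(Q^{\otimes n})^{1-\alpha}\le\langle\rho,X^{\otimes n}\rangle^\alpha q^{n(1-\alpha)}\le q^n.$$

The case $\alpha=1$ follows by taking the infimum over $\alpha>1$. ∎

By (5), all the sequences $\mathscr A^{(k)}$ have the same Stein exponent [4], the same error exponents [5], and the same $H_r^*$. To describe the strong converse exponent, let $U$ be a distribution on the labels and define

$$\psi_s(u):=\min_{P\in\mathcal P_s}\psi(u|P\|Q),$$

$$F_r(U,u):=ur+D(U\|\pi)+uH(U)-\sum_sU(s)\psi_s(u).$$

The function $F_r$ is continuous.

**Theorem 5** (Exponent with unlimited look-ahead). *For every model and every $r$,*

$$E_r(\mathscr A^{(\infty)}\|\mathscr B)=\min_U\max_{u\in[0,1]}F_r(U,u),\qquad H_r^*=\max_{u\in[0,1]}\min_UF_r(U,u).$$

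For the second formula, the classes $\mathcal X_s$ are disjoint, so the Gibbs variational principle gives

$$uD_\alpha(\mathscr A_1\|Q)=\log\big\|(\pi(s)2^{\psi_s(u)})_s\big\|_\alpha=\max_U\Big\{(1-u)H(U)+\sum_sU(s)\big(\log\pi(s)+\psi_s(u)\big)\Big\}.$$

The expression in braces is $ur-F_r(U,u)$, and (5) completes the proof of that formula. We now prove the first.

### A. Proof of the lower bound

For each type $U$, choose $u_U$ maximizing $F_r(U,\cdot)$, and choose $P_s^U\in\mathcal P_s$ attaining $\psi_s(u_U)$. When the labels have type $U$, let the adversary use $P^U_{s_i}$ at position $i$. Write the output as $\sum_U\rho_U$, where $\rho_U$ is the part with label type $U$.

Let $T$ be a diagonal test with $\langle Q^{\otimes n},T\rangle\le2^{-nr}$, and let $u=u_U$. Hölder's inequality and $0\le T\le1$ give

$$\langle\rho_U,T\rangle\le2^{-nur}\big\|\rho_U(Q^{\otimes n})^{-u}\big\|_\alpha=2^{-nur}\,|\mathcal T_U|^{1-u}\,2^{n\sum_sU(s)(\log\pi(s)+\psi_s(u))}\le2^{-nF_r(U,u)}.$$

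The equality holds because different label strings have disjoint supports. Summing over the polynomially many types gives $E_r\ge\min_U\max_uF_r(U,u)$.

### B. Proof of the upper bound

We use Theorem 10, whose proof is independent of Sections III and IV. Only its classical arbitrarily varying case, treated earlier in [10], is needed here.

Fix a rational $U$ and a label string $\bar s$ of type $U$, of some length $k$. Let $n=km$. Let $\mathscr C_m$ be the convex hull of the products $\bigotimes_{i\le n}P_i$ with $P_i\in\mathcal P_{s_i}$, where $s^n$ consists of $m$ copies of $\bar s$. As a sequence in $m$, it satisfies (A1), (A2) and (A7), since conditioning only reweights a mixture of products.

The argument for (6), with the minimizer over $\mathcal P_{s_i}$ at position $i$, gives

$$uD_\alpha(\mathscr C_m\|Q^{\otimes n})\ge n\sum_sU(s)\psi_s(u).$$

Theorem 10 therefore provides a diagonal test $T'$ with

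$$\langle Q^{\otimes n},T'\rangle\le2^{-n(r+H(U))},\qquad \ell_{\mathscr C_m}(T')\ge2^{-n(\max_uF_r(U,u)-D(U\|\pi))-o(n)}.$$

The tester reads the labels from the observed letters and rejects unless they have type $U$. Otherwise it applies $T'$ after a permutation, depending only on the labels, that turns them into $m$ copies of $\bar s$.

The Type-II error is at most $|\mathcal T_U|2^{-n(r+H(U))}\le2^{-nr}$. Under any strategy, the acceptance probability is at least $\pi^{\otimes n}(\mathcal T_U)\,\ell_{\mathscr C_m}(T')$. Since $E_r$ exists by Lemmas 2 and 4, we get $E_r\le\max_uF_r(U,u)$. Continuity extends this to all $U$. ∎

## IV. Separating the exponent from the anti-divergence

Both constructions below are *two-label models*. Such a model is specified by $Q$, a number $p\in(0,1)$, and distributions $P_0,P_1,P_2$ whose supports partition $\mathcal X$. We set

$$\pi=(1-p,p),\qquad\mathcal P_0=\{P_0\},\qquad\mathcal P_1=\operatorname{conv}\{P_1,P_2\}.$$

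Let $w_j:=2^{-D_\alpha(P_j\|Q)}$. Disjointness of the supports gives $D_\alpha(\sum_j\lambda_jP_j\|Q)=D_\alpha(\lambda\|w)$, with an unnormalized second argument. Minimizing over the weights yields

$$D_\alpha(\mathcal P_1\|Q)=-\log(w_1+w_2),\qquad D_\alpha(\mathscr A_1\|Q)=D_\alpha\big(\pi\,\|\,(w_0,w_1+w_2)\big).$$

In particular, $D_\alpha(\mathscr A_1\|Q)$ is real analytic in $\alpha>0$. We also obtain

$$0\le\min_{j=1,2}\psi(u|P_j\|Q)-\psi_1(u)\le1,\tag{7}$$

$$D=(1-p)D(P_0\|Q)+pD(\mathcal P_1\|Q)-H(\pi),\qquad0\le D(\mathcal P_1\|Q)\le D(P_1\|Q).\tag{8}$$

### A. The maximal gap in dimension four

**Theorem 6** (Maximal gap). *For all $\varepsilon,R>0$ there is a two-label model on four letters such that the following hold for every $r\in[D,D+R]$.*

1. *$E_r(\mathscr A^{(\infty)}\|\mathscr B)\ge r-D-\varepsilon$.*
2. *$H_r^*\le E_r(\mathscr A^{(k)}\|\mathscr B)\le\varepsilon$ for every finite $k$.*
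3. *For $\Gamma=\{j!:j\in\mathbb N\}$, we have $\underline E_r(\mathscr A^\Gamma\|\mathscr B)\le\varepsilon$ and $\overline E_r(\mathscr A^\Gamma\|\mathscr B)\ge r-D-\varepsilon$.*

*Proof.* Let $N$ be an integer, large in terms of $\varepsilon$ and $R$. Put

$$a=N^3,\qquad b=N^6,\qquad p=2^{-N},\qquad q=2^{-2b/N}.$$

On $\mathcal X=\{0,1,2,3\}$, let

$$Q(0)=2^{-b},\qquad Q(1)=2^{-b-a},\qquad Q(2)=2^{-2b},$$

and let $Q(3)\ge\frac12$ be the remaining mass. Take

$$P_0=(1,0,0,0),\qquad P_1=(0,1,0,0),\qquad P_2=(0,0,q,1-q).$$

By (8), $|D-b|\le p(a+b)+H(\pi)\le1/N$.

*Part 1.* We have $\psi_0(u)=ub$. Choosing $P_1$ gives $\psi_1(1)\le a+b$. Choosing $P_2$, and bounding the $\alpha$-norm by the $1$-norm, gives

$$\psi_1(1/N)\le\log\big(q\,2^{2b/N}+2^{1/N}\big)\le2.$$

Write $\tau=U(1)$. Dropping two nonnegative terms from $F_r$, we have

$$F_r(U,u)\ge u(r-b)+\tau\big(ub-\psi_1(u)\big).$$

If $\tau\le N^{-4}$, then

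$$F_r(U,1)\ge r-b-\tau a\ge r-D-2/N.$$

If $\tau\ge N^{-4}$, then

$$F_r(U,1/N)\ge-1+N^{-4}(N^5-2)\ge R.$$

Theorem 5 now gives the claim.

*Part 2.* Let $G=(1-3p,p,p,p)$ and $y=\log(G/Q)$. Consider the test

$$T(x^n):=\min\big\{1,\,2^{\sum_i(y(x_i)-r)}\big\}.$$

Since $\langle Q,2^y\rangle=1$, its Type-II error is at most $2^{-nr}$. We claim that

$$\langle P,2^{u(y-r)}\rangle\ge2^{-\varepsilon}\qquad\text{for all }P\in\mathscr A_1,\ u\in[0,1].\tag{9}$$

It suffices to check the vertices $(1-p)P_0+pP_j$, $j=1,2$. Note that $r\le b+R+1$.

- If $u\le4/N$, letter $0$ contributes at least $(1-p)(1-3p)2^{-4(R+1)/N}\ge2^{-\varepsilon}$.
- If $u\ge4/N$ and $j=1$, letter $1$ contributes at least $2^{-N+(4/N)(a-N-R-1)}\ge1$.
- If $u\ge4/N$ and $j=2$, letter $2$ contributes at least $2^{-N-2b/N+(4/N)(b-N-R-1)}\ge1$.

This proves (9).

Now fix a strategy that obeys a schedule with blocks of size at most $k$. Put $\xi_t=\sum_{i\in I_t}(y(x_i)-r)$, and let $\mathcal F_t$ be generated by the letters in the first $t$ blocks. The labels in $I_t$ are independent of $\mathcal F_{t-1}$. So the conditional law of the letters in $I_t$ belongs to $\mathscr A^{(\infty)}_{|I_t|}$. By (A6) and (9),

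$$\mathbb E[2^{u\xi_t}\mid\mathcal F_{t-1}]\ge2^{-\varepsilon|I_t|}\qquad\text{for all }u\in[0,1].$$

Let $w=1+\max_x|y(x)-r|$. Then $|\xi_t|\le w|I_t|$, and $\sum_t|I_t|^2\le nk$. Lemma 13 bounds the acceptance probability from below by $2^{-n\varepsilon-w\sqrt{nk}}$. The test does not depend on the schedule, so the bound passes to the convex hull:

$$1-\alpha_{n,r}(\mathscr A_n^{(k)}\|\mathscr B_n)\ge2^{-n\varepsilon-w\sqrt{nk}}.\tag{10}$$

Together with (3), this proves Part 2.

*Part 3.* For $n=j!$, use (4) and Part 1. For $n=j!-1$, every block has size at most $(j-1)!=o(n)$, so (10) applies. ∎

**Remark 7.** The bound in Part 1 corresponds to a simple adversary. It counts the rare labels. If there are few, it uses $P_1$, and the tester gains almost no extra evidence. If there are many, it uses $P_2$, and the tester then has enough evidence only on a very unlikely event.

Rényi divergences take credit for still less likely events, on which the evidence far exceeds $nr$. A test cannot use that excess. By (10), this effect needs blocks of length proportional to $n$.

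The rates in Theorem 6 lie in the range considered in [5]. Indeed, (7) gives $D_{\max}(\mathscr A_1\|Q)\ge\log p+\psi_1(1)\ge a+b-N-1>D+R$.

### B. No approximation from finitely many blocklengths

For regular sequences in a fixed dimension, $\mathscr A_k$ and $\mathscr B_k$ determine the Stein exponent to within $O(\log k/k)$ [4]. There is no such estimate for $E_r$. The model in Theorem 6 does not depend on $k$, and $\mathscr A^{(k)}_n=\mathscr A^{(\infty)}_n$ for all $n\le k$.

**Corollary 8** (Uncomputability). *Let the input consist of a rational rate $r$, a positive rational distribution $Q$ on four letters, and a program that lists, for each $n$, finitely many rational distributions with convex hull $\mathscr A_n$. No algorithm computes $E_r(\mathscr A\|\{Q^{\otimes n}\})$ to within additive error $1$ on all such inputs, even under the promise that $\mathscr A$ is regular and its Rényi divergences are additive.*

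*Proof.* Take the model of Theorem 6 with $\varepsilon=\frac12$ and $R=4$. All its data are rational. Fix a rational $r\in[D+\frac72,D+4]$.

Given a Turing machine, let $k\in\mathbb N\cup\{\infty\}$ be its running time. Since $\mathscr A_n^{(k)}=\mathscr A_n^{(\min\{k,n\})}$, a program can list the generators from Lemma 4 after simulating $n$ steps. The exponent is at most $\frac12$ if the machine halts, and at least $3$ otherwise. An approximation to within $1$ would decide the halting problem. ∎

### C. All pairs of exponent curves

The next theorem is a converse to Lemma 2, up to rescaling.

**Theorem 9** (Prescribed curves). *Let $g_1\le g_0$ be convex functions on $[0,1]$ that vanish at $0$ and have slopes in $[0,1]$, and let $\varepsilon>0$. There is a finite alphabet on which, for every sufficiently large $K$, some two-label model satisfies*

$$\big|K^{-1}E_{D+Kz}(\mathscr A^{(\infty)}\|\mathscr B)-g_0(z)\big|\le\varepsilon,\qquad\big|K^{-1}H^*_{D+Kz}-g_1(z)\big|\le\varepsilon$$

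*for all $z\in[0,1]$.*

*Proof.* Fix an integer $N\ge\max\{2,4/\varepsilon\}$. Put

$$\delta=1/N,\qquad b=2N^2,\qquad c=2(b+1),\qquad\Xi=\{0,\delta,2\delta,\dots,1\}.$$

Replace each $g_j$ by its piecewise linear interpolant on $\Xi$. This preserves the hypotheses and changes $g_j$ by at most $\delta$. For $u\in[0,1]$, let $g_j^*(u):=\max_{v\in\Xi}\{uv-g_j(v)\}$. Then

$$0\le g_0^*(u)\le g_1^*(u)\le u,\qquad g_j(z)=\max_{u\in[0,1]}\{uz-g_j^*(u)\}.$$

Take $\mathcal X=(\{0,1\}\times\Xi)\cup\{\top,\bot\}$ and $p=1/K$. Define the distributions as follows.

- $Q(j,v)=2^{-K(b+v)}$ and $Q(\top)=2^{-Kc}$, with the remaining mass on $\bot$.
- For $j=0,1$, $P_j(j,v)=K^{-1}2^{-Kg_j(v)}$ for $v\ne0$, with the remaining mass on $(j,0)$.
- $P_2(\top)=2^{-Kc\delta}$, with the remaining mass on $\bot$.

Each remaining mass is at least $\frac12$ for large $K$. An $\alpha$-norm is within a factor $|\mathcal X|$ of the largest entry. Hence, uniformly in $u$,

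$$\psi(u|P_j\|Q)=K\big(ub+g_j^*(u)\big)+O(\log K)\quad(j=0,1),$$

$$\psi(u|P_2\|Q)=Kc\max\{u-\delta,0\}+O(1).$$

For $j=0,1$, the distribution $P_j$ has mass at most $N/K$ outside $(j,0)$, so $D(P_j\|Q)=Kb+O(1)$. Thus $D=Kb+O(1)$ by (8). Also $D(U\|\pi)+uH(U)=O(\log K)$.

Write $\tau=U(1)$. By (7), as $K\to\infty$, the function $K^{-1}F_{D+Kz}(U,u)$ converges uniformly in $(z,\tau,u)$ to

$$\Phi(\tau,u)=uz-(1-\tau)g_0^*(u)-\tau\theta(u),$$

where

$$\theta(u):=\min\big\{g_1^*(u),\ c\max\{u-\delta,0\}-ub\big\}.$$

By Theorem 5, it remains to estimate the max–min and the min–max of $\Phi$.

*The max–min.* For $u\ge2\delta$ we have $c(u-\delta)-ub\ge u$, so $\theta(u)=g_1^*(u)$. For $u<2\delta$ we have $g_0^*(u)\ge0\ge g_1^*(u)-2\delta$. Therefore

$$g_1^*-2\delta\le\max\{g_0^*,\theta\}\le g_1^*.$$

It follows that $\max_u\min_\tau\Phi\in[g_1(z),\,g_1(z)+2\delta]$.

*The min–max.* For $\tau=0$ we have $\max_u\Phi=g_0(z)$. For $\tau\le\delta$ we have $\Phi\ge uz-g_0^*(u)-\delta$, so $\max_u\Phi\ge g_0(z)-\delta$. For $\tau\ge\delta$, the value $\theta(\delta)=-\delta b$ gives

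$$\Phi(\tau,\delta)\ge\delta^2b-\delta\ge1\ge g_0(z).$$

It follows that $\min_\tau\max_u\Phi\in[g_0(z)-\delta,\,g_0(z)]$.

Including the interpolation, both errors are at most $3\delta+o(1)\le\varepsilon$. ∎

## V. Strong converse exponent for hypotheses closed under conditioning

We return to quantum states. The gap disappears if the null hypothesis is closed under conditioning, a property in the spirit of the compatibility condition of Brandão, Harrow, Lee and Peres [15].

**Theorem 10** (Equality under conditioning). *Let $\mathscr A$ satisfy (A1), (A2) and (A7), let $\mathscr B$ satisfy (A1), (A2) and (A5), and let $D_{\max}(\mathscr A_1\|\mathscr B_1)<\infty$. Then $E_r(\mathscr A\|\mathscr B)$ exists and equals $H_r^*$ for every real $r$.*

**Remark 11** (Adversarial channel discrimination). For two channels $\mathcal N$ and $\mathcal M$, the output sets of adaptive and of non-adaptive adversaries satisfy (A1) and (A2) [5], [13]. They also satisfy (A7), because measuring the first outputs only changes the state from which the remaining rounds start.

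Let $D_\alpha^{\inf,\infty}(\mathcal N\|\mathcal M)$ be the regularized divergence of the non-adaptive sets. The chain rule of [13] shows that the adaptive sets have the same regularized divergence. So if some output of $\mathcal N$ is supported within some output of $\mathcal M$, both kinds of adversary give

$$E_r=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(r-D_\alpha^{\inf,\infty}(\mathcal N\|\mathcal M)\big).$$

By (3), only the upper bound in Theorem 10 needs proof. We first construct one measurement for each Rényi order. This step uses pinching [16], rounding of the spectrum as in [17], and a variational form related to [18]. The test then chooses the order according to its running score.

### A. Measurements for each order

**Lemma 12.** *Under the assumptions of Theorem 10, there is a constant $\kappa$ with the following property. For each $k$ there is an integer $L\ge1$ such that, for each $u\in[0,1]$, some POVM $\{M_j^u\}_{j=0}^L$ and some $c_u\in[0,L]$ satisfy*

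$$\sum_j2^{j-c_u}\operatorname{Tr}\sigma M_j^u\le1,\qquad\sum_j2^{u(j-c_u)}\operatorname{Tr}\rho M_j^u\ge\gamma(u):=\frac{2^{k(ur-H_r^*)}}{\kappa k}\tag{11}$$

*for all $\rho\in\mathscr A_k$ and $\sigma\in\mathscr B_k$.*

*Proof.* Choose $\omega\in\mathscr B_1$ of maximal support, with support projection $\Pi$ and smallest nonzero eigenvalue $\lambda$. Since $h_{\mathscr B_1}(I-\Pi)=0$, (A5) shows that every state of $\mathscr B_k$ is supported on $\Pi^{\otimes k}$. Put $\kappa=20\log(4/\lambda)$.

For a POVM $M$ with finitely many nonnegative integer outcomes, write

$$\mathsf a=\sum_j2^{uj}\operatorname{Tr}\rho M_j,\qquad\mathsf b=\sum_j2^j\operatorname{Tr}\sigma M_j\ge1.$$

We first show that each triple $(u,\rho,\sigma)$ admits an $M$ with $\mathsf a>\gamma(u)\mathsf b$.

Suppose that $\rho$ is not supported on $\Pi^{\otimes k}$. Take $M_0=\Pi^{\otimes k}$ and $M_j=I-M_0$ for one large $j$, so that $\mathsf b=1$. If $u>0$, then $\mathsf a\to\infty$ as $j\to\infty$. If $u=0$, then $\mathsf a=1>\gamma(0)$.

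Otherwise, work on the range of $\Pi^{\otimes k}$, and let $0<u<1$. The state $\sigma'=(\sigma+\omega^{\otimes k})/2\in\mathscr B_k$ has eigenvalues in $[\lambda^k/2,1]$. Round them up to powers of two. The resulting operator $\tilde\sigma$ satisfies $\sigma'\le\tilde\sigma\le2\sigma'$ and has $\nu\le k\log(4/\lambda)$ distinct eigenvalues.

Let $\tilde\rho$ be the pinching of $\rho$ with respect to $\tilde\sigma$, so that $\rho\le\nu\tilde\rho$. Put

$$W=\tilde\rho\,\tilde\sigma^{-u},\qquad Y=\tilde\sigma^{-1}W^\alpha/\operatorname{Tr}W^\alpha.$$

Then $Y\le2\lambda^{-k}I$ and $\operatorname{Tr}\sigma Y\le2\operatorname{Tr}\tilde\sigma Y=2$. Since $Y$ commutes with $\tilde\sigma$ and $1+u\alpha=\alpha$,

$$\operatorname{Tr}\rho Y^u=\|W\|_\alpha\ge\frac{\|\rho^{1/2}\tilde\sigma^{-u}\rho^{1/2}\|_\alpha}{\nu}\ge\frac{2^{\psi(u|\rho\|\sigma')}}{2\nu}\ge\frac{2^{k(ur-H_r^*)}}{2\nu}.$$

The last step uses (2) and the definition of $H_r^*$.

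Extend $Y$ by zero to the whole space. Let $M_0$ be its spectral projection for $[0,1]$, and let $M_j$ be the one for $(2^{j-1},2^j]$, $j\ge1$. Then

$$\mathsf a\ge\operatorname{Tr}\rho Y^u,\qquad\mathsf b\le1+2\operatorname{Tr}\sigma Y\le5,$$

so $\mathsf a\ge2\gamma(u)\mathsf b$. The range of outcomes is bounded independently of $u$. By compactness of the set of such POVMs, the same inequality is attained at $u=0$ and $u=1$.

For fixed $M$, the condition $\mathsf a>\gamma(u)\mathsf b$ is open in $(u,\rho,\sigma)$. The set $[0,1]\times\mathscr A_k\times\mathscr B_k$ is compact, so a single outcome range $\{0,\dots,L\}$ suffices for all triples.

For fixed $u$, the payoff $\mathsf a-\gamma(u)\mathsf b$ is affine in $M$ and affine in $(\rho,\sigma)$. The minimax theorem gives a POVM $M^u$ with $\min_\rho\mathsf a\ge\gamma(u)\max_\sigma\mathsf b$. Taking $c_u=\log\max_\sigma\mathsf b$ proves (11), because $2^{(1-u)c_u}\ge1$. ∎

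### B. Proof of the upper bound

Fix $k$, and put

$$m=\lfloor\sqrt{n/k}\rfloor,\qquad\Lambda=m^{3/2}(L+k|r|)=o(n).$$

The tester reads the systems in order, in $m$ rounds. Each round consists of $m$ blocks of $k$ systems, and the leftover systems are discarded. Start from $S_0=0$. In round $t$:

1. Let $u_t$ be the point of $[0,1]$ nearest to $\frac12-S_{t-1}/\Lambda$.
2. Measure each of the $m$ blocks with $M^{u_t}$, and let $J_t$ be the sum of the outcomes.
3. Put $\xi_t=J_t-mc_{u_t}-mkr$ and $S_t=S_{t-1}+\xi_t$.

Finally, accept with probability $\min\{1,2^{S_m}\}$.

Under the null hypothesis, (A7) shows that the state of each block, conditioned on all earlier outcomes, lies in $\mathscr A_k$. Applying (11) to each block of a round gives

$$\mathbb E[2^{u_t\xi_t}\mid\text{earlier rounds}]\ge\big(2^{-kH_r^*}/(\kappa k)\big)^m.$$

Also $|\xi_t|\le m(L+k|r|)$. By Lemma 13, the acceptance probability is at least

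$$2^{-m^2(kH_r^*+\log(\kappa k))-\Lambda}.$$

For the alternative, let $N_J^u$ be the effect of obtaining the sum $J$ in a round with parameter $u$. Then

$$2^{J-mc_u}N_J^u\le\Big(\sum_j2^{j-c_u}M_j^u\Big)^{\otimes m}.$$

By (11) and (A5), $h_{\mathscr B_{mk}}(N_J^u)\le2^{-(J-mc_u)}$.

A record $(J_1,\dots,J_m)$ determines every $u_t$, so its effect is the tensor product of the $N^{u_t}_{J_t}$. By (A5) again, its probability is at most $2^{-S_m-m^2kr}$. There are at most $(mL+1)^m$ records. The Type-II error is therefore at most

$$(mL+1)^m\,2^{-m^2kr}=2^{-nr+o(n)}.$$

Scaling the test by a factor $2^{-o(n)}$ makes it feasible. Hence $\overline E_r\le H_r^*+k^{-1}\log(\kappa k)$, and letting $k\to\infty$ proves Theorem 10. ∎

## VI. Discussion

For regular sequences, the Stein exponent and the error exponent are determined by Rényi divergences between the sets. The strong converse exponent is not, even for classical hypotheses with additive analytic divergences and an i.i.d. alternative. An extension of the upper bound in [5] to composite null hypotheses therefore needs an assumption that does not follow from (A1)–(A6). Closure of the null hypothesis under conditioning is one that suffices.

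Several questions remain. Theorem 9 needs a large scale $K$, although Theorem 6 realizes the extreme pair of curves without rescaling. We do not know whether further relations between $H_r^*$ and $E_r$ hold at a fixed scale. We also do not have a condition that is both necessary and sufficient for equality. Finally, Theorem 5 concerns classical side information. Its quantum counterpart, in which the adversary holds a purification of the side information from the start, is open.

## Appendix: A useful lemma

The following lemma turns lower bounds on conditional moments into a lower bound on a truncated expectation. The rule for $u_t$ takes more risk when the score is behind and less when it is ahead. This idea goes back to bold and timid play [19], and was used for feedback coding in [20].

**Lemma 13.** *Let $\xi_1,\dots,\xi_l$ be adapted to a filtration $(\mathcal F_t)$, let $S_t=\xi_1+\dots+\xi_t$ with $S_0=0$, and let $\Lambda>0$. Let $u_t$ be the point of $[0,1]$ nearest to $\frac12-S_{t-1}/\Lambda$. Suppose that there are constants $w_t,e_t$ such that*

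$$|\xi_t|\le w_t,\qquad\sum_tw_t^2\le\Lambda^2,\qquad\mathbb E[2^{u_t\xi_t}\mid\mathcal F_{t-1}]\ge2^{-e_t}.$$

*Then $\mathbb E\min\{1,2^{S_l}\}\ge2^{-\sum_te_t-\Lambda}$.*

*Proof.* Define

$$f(x):=\min_{u\in[0,1]}\Big\{ux-\frac\Lambda2u(1-u)\Big\}.$$

Then $f(x)\le\min\{0,x\}$ and $f(0)=-\Lambda/8$. The minimizer $u(x)$ is the point of $[0,1]$ nearest to $\frac12-x/\Lambda$. By strong convexity, the objective at any $u\in[0,1]$ is at least $f(x)+\frac\Lambda2(u-u(x))^2$. Therefore

$$f(x+\xi)\ge f(x)+u(x)\xi+\min_{v\in\mathbb R}\Big\{v\xi+\frac\Lambda2v^2\Big\}=f(x)+u(x)\xi-\frac{\xi^2}{2\Lambda}.$$

It follows that

$$\mathbb E[2^{f(S_t)}\mid\mathcal F_{t-1}]\ge2^{f(S_{t-1})-e_t-w_t^2/(2\Lambda)}.$$

Iterating gives $\mathbb E\min\{1,2^{S_l}\}\ge\mathbb E\,2^{f(S_l)}\ge2^{-\sum_te_t-5\Lambda/8}$. ∎

## References

[1] F. Hiai and D. Petz, "The proper formula for relative entropy and its asymptotics in quantum probability," *Commun. Math. Phys.*, vol. 143, 1991.

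[2] T. Ogawa and H. Nagaoka, "Strong converse and Stein's lemma in quantum hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[3] M. Mosonyi and T. Ogawa, "Quantum hypothesis testing and the operational interpretation of the quantum Rényi relative entropies," *Commun. Math. Phys.*, vol. 334, 2015.

[4] K. Fang, H. Fawzi, and O. Fawzi, "Generalized quantum asymptotic equipartition," arXiv:2411.04035.

[5] K. Fang and M. Hayashi, "Error exponents of quantum state discrimination with composite correlated hypotheses," arXiv:2508.12901.

[6] M. Hayashi and M. Tomamichel, "Correlation detection and an operational interpretation of the Rényi mutual information," *J. Math. Phys.*, vol. 57, 2016.

[7] M. Mosonyi and T. Ogawa, "Two approaches to obtain the strong converse exponent of quantum hypothesis testing for general sequences of quantum states," arXiv:1407.3567.

[8] S. Beigi, R. Rubboli, and M. Tomamichel, "Additivity of quantum relative entropies as a single-copy criterion," arXiv:2507.05696.

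[9] G. Bunth and P. Vrana, "Asymptotic relative submajorization of multiple-state boxes," *Lett. Math. Phys.*, vol. 111, 2021.

[10] M. Mosonyi, Z. Szilágyi, and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2011.04645.

[11] E. Vera-Sigüenza and A. R. Esposito, "Finite sample bounds for composite hypothesis testing," arXiv:2608.28068.

[12] F. G. S. L. Brandão and M. B. Plenio, "A generalization of quantum Stein's lemma," *Commun. Math. Phys.*, vol. 295, 2010.

[13] K. Fang, H. Fawzi, and O. Fawzi, "Adversarial quantum channel discrimination," arXiv:2506.03060.

[14] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[15] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

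[16] M. Hayashi, "Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing," *J. Phys. A*, vol. 35, 2002.

[17] M. Hayashi and H. Yamasaki, "Generalized quantum Stein's lemma and second law of quantum resource theories," arXiv:2408.02722.

[18] M. Berta, O. Fawzi, and M. Tomamichel, "On variational expressions for quantum relative entropies," *Lett. Math. Phys.*, vol. 107, 2017.

[19] L. E. Dubins and L. J. Savage, *How to Gamble If You Must*. McGraw-Hill, 1965.

[20] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, 2020.
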